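# The Evaluation Complexity of Multitasking When an Unknown Mixture of the Tasks Is Convex

Claude

*Autonomous unpublished manuscript*

***Abstract*—Knowledge transfer provably helps similar non-convex tasks when their sum is strongly convex. This hypothesis can fail if one task is irrelevant or badly scaled. We determine the cost of not knowing the right weights. Consider $n$ continuously differentiable Lipschitz tasks on a $d$-dimensional cube, where one evaluation returns the values and gradients of all tasks at a point. We ask for one solution per task such that, for every mixture of the tasks that is convex, the weighted cost of these solutions is at most the minimum of the mixture plus $\varepsilon$. We prove that $d(\ln\frac1\varepsilon)^{O(n)}$ evaluations suffice. We also prove that $d(\ln\frac1\varepsilon)^{\Omega(n)}$ are necessary when $n\ge3$, $d\ge2n$ and $\varepsilon$ is below an absolute constant, even for randomized algorithms and tasks with a common global optimum. Finally, for such $\varepsilon$ and $d\ge n\ge2$, algorithms that use only ranks within each task need exponentially many evaluations in $n$, even if the plain sum is strongly convex.**

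***Index Terms*—Evolutionary multitasking, knowledge transfer, non-convex optimization, black-box complexity.**

## I. INTRODUCTION

Evolutionary multitasking (EMT) rests on the expectation that one task can lead another out of its local optima. The multifactorial evolutionary algorithm (MFEA) [1] pursues this by recombining individuals from different tasks. Liu *et al.* [2] gave the expectation a precise form. If smooth tasks have a strongly convex sum, diffusion gradient descent approaches their global optima, up to an error governed by the distances between those optima. The individual tasks may be non-convex.

Convexity of the plain sum is fragile. It can be destroyed by adding an unrelated task or by changing the units of an existing one. A convex weighted sum still exists in both cases, but its weights are unknown. Deciding how much to trust each task is the central problem of adaptive transfer.

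Existing theory does not give the cost of this decision. Bali *et al.* [3] learn transfer intensities online and analyze an infinite-population model. Bai *et al.* [4] treat convex tasks. Scott and De Jong [5] prove a no-free-lunch theorem for transfer, and Xue *et al.* [6] derive gains from an assumed monotone relation between similarity and usefulness. The closest work is aligned multi-objective optimization [7], [8], which adapts the weights of objectives with a common or nearly common minimizer. Each objective there is convex, and [7] leaves the non-convex case for future work.

The direct approaches are expensive. For fixed $n$, a grid over the weights requires on the order of $\varepsilon^{-(n-1)}$ optimization runs. A coarser grid yields only approximately convex objectives, which are generally intractable in high dimension [9], [10]. In this study, we show that the weights need not be identified. Writing $L=\ln(1/\varepsilon)$, the contributions are as follows.

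- For continuously differentiable Lipschitz tasks, $dL^{O(n)}$ value-and-gradient evaluations suffice to compete with all convex mixtures at once. No similarity between tasks and no knowledge of optimal values is assumed.
- This is optimal up to the constant in the exponent for $n\ge3$, $d\ge2n$ and small $\varepsilon$.
- For $d\ge n\ge2$ and small $\varepsilon$, rank-based algorithms such as MFEA need $\Omega(L)^{n-1}$ evaluations on smooth tasks with a common optimum and a strongly convex sum.

Section II gives the model and the standard tools. Section III states the results and proves a transfer identity. Section IV presents the algorithms, Section V proves the lower bounds, and Section VI concludes.

## II. PRELIMINARIES

### A. Problem formulation

The tasks $f_1,\dots,f_n$ share the search space $\Theta=[-1,1]^d$. An *evaluation* at $x\in\Theta$ returns $f_i(x)$ and $\nabla f_i(x)$ for all $i$. Throughout, $0<\varepsilon\le1/10$, and $C,c_0,\varepsilon_0$ are positive absolute constants. The value of $C$ may change between occurrences.

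**Assumption 1.** *Each $f_i$ is continuously differentiable and $\|\nabla f_i\|_1\le1$ on $\Theta$.*

Thus each task varies by at most $2$. For $u\in\mathbb R^n$, put
$$F_u=\sum_iu_if_i,\qquad T_u(x,y)=F_u(x)+\langle\nabla F_u(x),y-x\rangle .$$
Let $W^*$ be the set of $w\ge0$ with $\sum_iw_i=1$ for which $F_w$ is convex on $\Theta$. The algorithm is told nothing about $W^*$.

**Definition 1.** *Points $\hat x_1,\dots,\hat x_n\in\Theta$ form an $\varepsilon$-solution if*
$$\sum_iw_if_i(\hat x_i)\le\min_\Theta F_w+\varepsilon\qquad\text{for every }w\in W^*.\tag{1}$$
*$Q(n,d,\varepsilon)$ is the least evaluation budget with which a randomized algorithm finds an $\varepsilon$-solution with probability at least $2/3$ on every instance satisfying Assumption 1.*

### B. Standard tools

1) *Regret bounds* [11], [12]. For any $N$ affine losses on $\Theta$ with gradients of Euclidean norm at most $B$, projected gradient descent from $0$ with step $\sqrt{d/N}/B$ has regret at most $B\sqrt{dN}$. For a finite set $A$ of experts with losses in $[-B,B]$, exponential weighting from the uniform distribution with rate $\sqrt{2\ln|A|/N}/B$ has regret at most $B\sqrt{2N\ln|A|}$.

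2) *Grünbaum's inequality* [13]. A half-space whose interior misses the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

3) *John's theorem* [14]. Every convex body in $\mathbb R^n$ contains an ellipsoid whose dilation by $n$ about its center contains the body.

## III. MAIN RESULTS AND THE TRANSFER IDENTITY

### A. Evaluation complexity

**Theorem 1.** *Under Assumption 1, an $\varepsilon$-solution can be found*

*(a) with probability at least $2/3$, using $(CL)^n(d+\ln L)\varepsilon^{-2}$ evaluations;*

*(b) deterministically, using $d(nL)^{Cn}$ evaluations.*

*Consequently, $Q(n,d,\varepsilon)\le dL^{Cn}$.*

The last assertion follows from (b) when $n\le L$. When $n\ge L$, we have $\varepsilon^{-2}\le e^{2n}$, so (a) gives $Q\le d(CL)^n$.

**Theorem 2.** *Let $\varepsilon\le\varepsilon_0$. The following bounds hold even for tasks that have a common global minimizer and a convex mixture with positive weights.*

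*(a) If $d\ge n\ge2$, then $Q(n,d,\varepsilon)\ge(c_0L)^{n-1}$.*

*(b) If $n\ge3$ and $d\ge2n$, then $Q(n,d,\varepsilon)\ge dL^{c_0n}$.*

Hence, for $n\ge3$, $d\ge2n$ and $\varepsilon\le\varepsilon_0$,
$$Q(n,d,\varepsilon)=d\,\big(\ln\tfrac1\varepsilon\big)^{\Theta(n)}.$$
If also $n\ge L$ and $d\le2^n$, the two parts (a) give the sharper statement $Q^{1/n}=\Theta(L)$.

Call an algorithm *rank-based* if it observes only how the evaluated points are ordered by each task separately. MFEA is of this kind, since its selection uses factorial ranks.

**Corollary 1.** *Let $d\ge n\ge2$ and $\varepsilon\le\varepsilon_0$. Consider $C^\infty$ tasks satisfying Assumption 1, with a unique common global minimizer and a strongly convex sum, whose modulus may depend on $n,d,\varepsilon$. A rank-based algorithm needs $(c_0L)^{n-1}$ evaluations in the worst case to achieve (1) for uniform $w$ with probability $2/3$.*

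With values and gradients, the center-of-gravity method applied to the average needs only $O(dL)$ evaluations on these instances [15].

**Remark 1.** *(Convergence)* If the tasks with $w_i>0$ share a global minimizer, (1) solves each of them to accuracy $\varepsilon/w_i$, whatever the other tasks are. If the tasks are $\ell$-gradient Lipschitz with interior global minimizers $\theta_i^*$, comparison with $F_w(\theta_1^*)$ gives
$$\sum_iw_i\big(f_i(\hat x_i)-f_i(\theta_i^*)\big)\le\varepsilon+\frac\ell2\sum_iw_i\|\theta_i^*-\theta_1^*\|_2^2 .$$
This is a guarantee of the type in [2, Theorem 1], now with unknown weights.

**Remark 2.** *(Benefit of transfer)* Let $d$ be even and let $c\in\{\pm\frac12\}^d$ be uniform. Let $q_1,q_2$ be the contributions of the two halves of the coordinates to $\|x-c\|_2^2/d$. Take a smooth nondecreasing $h$ with $h(0)=-1$ and $h=0$ on $[0.01,\infty)$. Set $4f_1=q_1+\eta h(q_2)$ and $4f_2=q_2+\eta h(q_1)$. For a small absolute $\eta>0$, the sum is convex, so Theorem 1 solves both tasks with $dL^{O(1)}$ evaluations. Solving $f_1$ alone to accuracy $\eta/8$ requires blindly hitting $\{q_2<0.01\}$, which takes $e^{\Omega(d)}$ evaluations by Hoeffding's inequality. The same holds for $f_2$.

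### B. The transfer identity

For a vector $\alpha$ of positive integers, let $\rho_\alpha(t)=\prod_i\alpha_it_i^{\alpha_i-1}$, a probability density on $(0,1]^n$. Consider finitely many individuals $\theta_\alpha\in\Theta$, with all $\alpha_i\ge2$, and a probability vector $(\pi_\alpha)$. Define the multi-parent crossover
$$x(t)=\frac{\sum_\alpha\pi_\alpha\rho_\alpha(t)\theta_\alpha}{Z(t)},\qquad Z(t)=\sum_\alpha\pi_\alpha\rho_\alpha(t).\tag{2}$$
Task $i$ also receives its own offspring $x^i(t)$, obtained by setting $t_i=1$ in (2). Put
$$\Delta_i(t,z)=f_i(x(t))+\langle\nabla f_i(x(t)),z-x(t)\rangle-f_i(x^i(t)).$$
Then $|\Delta_i(t,z)|\le4$ for $z\in\Theta$.

**Lemma 1.** *For every task $i$, convex or not,*
$$\int_{(0,1]^n}\sum_\alpha\pi_\alpha\,\partial_i\rho_\alpha(t)\,\Delta_i(t,\theta_\alpha)\,dt=0 .$$

*Proof.* Differentiating (2) gives $Z\,\partial_ix=\sum_\alpha\pi_\alpha\partial_i\rho_\alpha\,(\theta_\alpha-x)$. Since $x^i$ does not depend on $t_i$, the integrand is
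$$\partial_i\big[Z(t)\big(f_i(x(t))-f_i(x^i(t))\big)\big].$$
The bracket vanishes at $t_i=1$. It tends to $0$ as $t_i\to0$, because $Z$ does. The integrand is bounded, so we may integrate over $t_i$ first. ∎

Thus the values that tangent planes predict for the parents are attained, on weighted average, by actual offspring. Similar integration by parts over tilted distributions underlies the fingerprinting lemmas of private estimation [16], [17].

## IV. PROPOSED ALGORITHMS

### A. Overall framework

Both algorithms return the best evaluated point of each task. Let $m_i$ be the best value of task $i$ so far, and put
$$\operatorname{gap}_u(z)=\sum_iu_i(m_i-f_i(z)).$$
For $u\ge0$, further evaluations cannot increase this quantity. We must achieve $\operatorname{gap}_w(z)\le\varepsilon$ for all $w\in W^*$ and $z\in\Theta$.

For $w\in W^*$ and any $u$, Assumption 1 gives
$$T_u(x,y)\le F_u(y)+4\|u-w\|_1,\qquad \operatorname{gap}_w(z)\le\operatorname{gap}_u(z)+2\|u-w\|_1.\tag{3}$$

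Given $0<a\le1/n$ and $0<\delta\le1$, a *cell* is a box $\prod_i[b_i,(1+\delta)b_i]$, where $b_i=a(1+\delta)^{j_i}$ for integers $j_i\ge0$ and $\|b\|_1\le2$. For each $w\in W^*$, the shifted weight $v=w+a\mathbf 1$ lies in a cell. Both algorithms process every cell.

### B. A population algorithm for many tasks

Take $a=\varepsilon/(16n)$ and $\delta=1$. The arithmetic–geometric mean inequality gives $\sum_ij_i\le n\log_2(32/\varepsilon)$. The number of cells is therefore at most $(e+e\log_2(32/\varepsilon))^n\le(CL)^n$. Set
$$M=\lceil4\ln(960/\varepsilon)\rceil,\qquad A=\{M,\dots,8M\}^n,\qquad q=\rho_{(M-1,\dots,M-1)},$$
$$B=32\cdot9^n,\qquad N=\lceil C\,81^n(d+n\ln L)\varepsilon^{-2}\rceil .$$

**Algorithm 1** (one cell, with lower corner $b$)

Start with $\theta_\alpha=0$ and $\pi_\alpha=1/|A|$ for $\alpha\in A$. Repeat for $N$ generations:

1. *Crossover.* Draw $t\sim q$. Evaluate $x(t),x^1(t),\dots,x^n(t)$, and form the affine losses
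$$\ell_\alpha(z)=\frac1{2Mq(t)}\sum_ib_i\,\partial_i\rho_\alpha(t)\,\Delta_i(t,z).$$
2. *Selection.* Update $\pi$ by exponential weighting with losses $\ell_\alpha(\theta_\alpha)$.
3. *Mutation.* Move each $\theta_\alpha$ by a projected gradient step on $\ell_\alpha$.

The rates are those of Section II-B.

*Proof of Theorem 1(a).* Let $A^+=\{M-1,\dots,8M\}^n$. For $\alpha\in A^+$, the ratio $\rho_\alpha/q$ lies in $[0,9^n]$ and has mean $1$ under $q$. Moreover, $\partial_i\rho_\alpha$ is $\alpha_i$ times the density obtained by lowering $\alpha_i$ by one. Hence the losses and their gradients are bounded by $B$.

Write $\operatorname{avg}$ for the average over generations. By Lemma 1, $\sum_\alpha\pi_\alpha\ell_\alpha(\theta_\alpha)$ has conditional mean zero in each generation. The Azuma–Hoeffding inequality and a union bound show that, with probability at least $2/3$, every cell satisfies
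$$\operatorname{avg}\sum_\alpha\pi_\alpha\ell_\alpha(\theta_\alpha)\ge-\frac\varepsilon{16},\qquad \frac12\le\operatorname{avg}\frac{\rho_\alpha}q\le\frac32\quad(\alpha\in A^+).\tag{4}$$
Assume this event, which does not refer to $w$. The two regret bounds total at most $N\varepsilon/16$. Therefore
$$\operatorname{avg}\ell_\alpha(z)\ge-\varepsilon/8\qquad(\alpha\in A,\ z\in\Theta).\tag{5}$$

Fix $w\in W^*$ and a cell containing $v=w+a\mathbf 1$. We represent $v$ by a mixture of individuals. Put $\lambda_i=2Mv_i/b_i\in[2M,4M]$, and let $\mu_i$ be the Poisson law of mean $\lambda_i$ conditioned on $\{M,\dots,8M\}$. Before conditioning, the events $\{\le M\}$ and $\{\ge8M\}$ each have probability at most $e^{-M/4}$ by Chernoff's bounds. Thus $\mu_i(M),\mu_i(8M)\le2e^{-M/4}$.

Let $z_i(\tau)=\sum_j\mu_i(j)j\tau^{j-1}$. The relation $j\mu_i(j)=\lambda_i\mu_i(j-1)$, valid for $M<j\le8M$, gives
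$$z_i'-\lambda_iz_i=M\mu_i(M)\,(M-1)\tau^{M-2}-\lambda_i\mu_i(8M)\,8M\tau^{8M-1}.$$
Put $\mu=\bigotimes_i\mu_i$ and $Z^*=\sum_\alpha\mu(\alpha)\rho_\alpha=\prod_iz_i(t_i)$. Then $\partial_iZ^*=\lambda_iZ^*+E_i$. Here $E_i$ is a linear combination of the $\rho_\alpha$, $\alpha\in A^+$, whose absolute coefficients sum to at most $10Me^{-M/4}$. Consequently,
$$\sum_\alpha\mu(\alpha)\ell_\alpha(z)=\frac{Z^*}q\sum_iv_i\Delta_i(t,z)+\frac1{2Mq}\sum_ib_iE_i\Delta_i(t,z).$$
By (4), the last term averages to at most $60e^{-M/4}\le\varepsilon/16$. By (3), with the final values of the $m_i$,
$$\sum_iv_i\Delta_i(t,z)=T_v(x(t),z)-\sum_iv_if_i(x^i(t))\le\frac\varepsilon4-\operatorname{gap}_v(z).$$
If the right side is negative, (4) and (5) give
$$-\frac\varepsilon8\le\frac12\Big(\frac\varepsilon4-\operatorname{gap}_v(z)\Big)+\frac\varepsilon{16}.$$
In either case $\operatorname{gap}_v(z)\le5\varepsilon/8$, so $\operatorname{gap}_w(z)\le3\varepsilon/4$. Each cell uses $(n+1)N$ evaluations, which gives the stated total. ∎

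### C. A cutting-plane algorithm for high accuracy

To remove the factor $\varepsilon^{-2}$, we cut in a space of moments of the unknown weights and optimum. Multiplying constraints by nonnegative polynomials and then linearizing is the device of Sherali and Adams [18]. The main step is to show that degree $O(L)$ always supplies a cut. Set
$$K=1000n^3,\qquad\delta=K^{-2},\qquad\gamma=\varepsilon K^{-3},\qquad a=\gamma/(8n),$$
$$k=\lceil\log_2(6/\varepsilon)\rceil,\qquad\zeta=4^{-k}\varepsilon/64 .$$

A weight $u$ in the current cell is *consistent* if $T_u(x,x')\le F_u(x')+\gamma$ for all evaluated $x,x'$. The consistent weights form a polytope $W$. When $W$ has positive volume, John's theorem provides $u^0,e_1,\dots,e_n\in\mathbb R^n$ with
$$\Big\{u^0+\sum_js_je_j:\|s\|_2\le2\Big\}\subseteq W\subseteq\Big\{u^0+\sum_js_je_j:\|s\|_2\le2n\Big\}.\tag{6}$$
Call $u^0\pm e_j$ the *test weights*. Put $u(\sigma)=u^0+4n\sum_j\sigma_je_j$, and regard its coordinates $u_i$ as polynomials in $\sigma$.

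Let $\mathcal P_l$ be the set of products of at most $l$ factors of the form $1\pm\sigma_j$, with repetition allowed. A *state* $(X,Y)$ is a pair of linear maps from polynomials of degree at most $k$ to $\mathbb R$ and $\mathbb R^d$. Its values on monomials identify it with a point of $\mathbb R^D$, where $D=(d+1)\binom{n+k}n$. We use the linear constraints
$$\pm Y[p]_l\le X[p]\qquad(p\in\mathcal P_k,\ 1\le l\le d)\tag{7}$$
and, for $p\in\mathcal P_{k-1}$ and an evaluated point $x$,
$$\sum_i\Big(X[pu_i]\big(f_i(x)-m_i-\langle\nabla f_i(x),x\rangle\big)+\langle\nabla f_i(x),Y[pu_i]\rangle\Big)\le-\frac\varepsilon4X[p].\tag{8}$$

Suppose that all inequalities (7) are strict. Then $X[p]>0$ and $y_p=Y[p]/X[p]\in\Theta$. For $p\in\mathcal P_{k-1}$, define
$$\bar\sigma_j=X[p\sigma_j]/X[p],\qquad r_j=Y[p\sigma_j]/X[p]-\bar\sigma_jy_p .$$
Then $|\bar\sigma_j|<1$, and the $2n$ *children* of $y_p$ are
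$$y_{p(1\pm\sigma_j)}=y_p\pm r_j/(1\pm\bar\sigma_j).$$
Their convex hull contains $y_p+\sum_jh_jr_j$ whenever $\|h\|_1\le\frac12$. The *grid* of $p$ consists of these points with $h\in\delta\{0,\dots,K\}^n$. On the grid, $\|h\|_1\le n/K\le\frac14$.

**Algorithm 2** (one cell)

1. If $\operatorname{vol}W<(a\delta)^n$, leave the cell. Otherwise begin an *epoch*: choose (6) and set $\mathcal K=[-2,2]^D$.
2. If $\operatorname{vol}\mathcal K<(2\zeta)^D$, leave the cell. Otherwise let $(X,Y)$ be the centroid of $\mathcal K$.
3. If some constraint (7) does not hold strictly, impose it on $\mathcal K$ and go to 2.
4. Evaluate all points $y_p$ and all grids. If a test weight has become inconsistent, go to 1.
5. Impose on $\mathcal K$ a constraint (8) that $(X,Y)$ violates, and go to 2.

**Lemma 2.** *The constraint required in Step 5 exists.*

*Proof.* Replace $f_i$ by $f_i-m_i$. This preserves consistency and makes every task nonnegative at evaluated points. Write $F=F_{u^0}$ and $H_j=F_{e_j}$. The test weights lie in the cell, so at evaluated points $0\le F\le5$ and $|H_j|\le\delta F$. The midpoint $u^0$ of two test weights is consistent.

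*Choice of $p$.* Start at $p=1$, and move to a child whenever this more than doubles $F+\varepsilon$. Since $2^k\varepsilon\ge6$, the walk stops at some $p\in\mathcal P_{k-1}$. Put $y=y_p$ and $G=F(y)+\varepsilon$. Every child of $y$ has $F\le2G$.

Let $u$ be $u^0$ or a test weight, and let $x$ be in the grid of $p$. By consistency, the affine function $T_u(x,\cdot)$ is at most $2(1+\delta)G+\gamma\le3G$ on the hull of the children. This hull contains $x$ and $x\pm r_j/4$. Since $F_u(x)\ge0$, we obtain
$$F(x)\le3G,\qquad|\langle\nabla F_u(x),r_j\rangle|\le12G,\qquad|\langle\nabla H_l(x),r_j\rangle|\le12G.\tag{9}$$
The last bound uses $2H_l=F_{u^0+e_l}-F_{u^0-e_l}$.

With $\bar u=u(\bar\sigma)$, the left side of (8) divided by $X[p]$ equals
$$T_{\bar u}(x,y)+4n\sum_j\langle\nabla H_j(x),r_j\rangle.\tag{10}$$

*The first term.* We have $F_{\bar u}(x)\ge(1-4n^2\delta)F(x)\ge F(x)/2$. Consistency and (9) give
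$$F(x)\ge F(y)-12nG/K-\gamma,\qquad|\langle\nabla F_{\bar u}(x),y-x\rangle|\le60n^3G/K.$$
Hence $T_{\bar u}(x,y)\ge F(y)/2-67n^3G/K$.

*The second term.* Consider a grid line $x_s=x_0+s\delta r_j$, $0\le s\le K$. Apply consistency of $u^0+e_j$ to $(x_s,x_{s-1})$ and of $u^0$ to $(x_{s-1},x_s)$. Adding the inequalities gives
$$\delta\langle\nabla H_j(x_s),r_j\rangle\ge H_j(x_s)-H_j(x_{s-1})-\delta\langle\nabla F(x_s)-\nabla F(x_{s-1}),r_j\rangle-2\gamma .$$
The differences telescope, so (9) yields
$$\frac1K\sum_{s=1}^K\langle\nabla H_j(x_s),r_j\rangle\ge-\frac{6G}K-\frac{24G}K-\frac{2\gamma}\delta\ge-\frac{32G}K .$$

The average of (10) over $h\in\delta\{1,\dots,K\}^n$ is therefore at least
$$F(y)/2-195n^3G/K\ge F(y)/2-G/5\ge-\varepsilon/5.$$
So some grid point violates (8). ∎

*Proof of Theorem 1(b).* We first count evaluations. By (6), each test weight is the center of an ellipsoid in $W$ of volume at least $(2n)^{-n}\operatorname{vol}W$. An inequality excluding that weight removes at least half of this ellipsoid. Hence a cell has $O((2n)^nn\ln(2/a))$ epochs. By Grünbaum's inequality, an epoch has $O(DL)$ iterations, and $D\le2d(k+1)^n$. An iteration uses at most $(k+1)^{2n}(K+1)^n$ evaluations. There are at most $(1+2K^2\ln(2/a))^n$ cells. The product of these bounds is at most $d(nL)^{Cn}$.

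Now suppose that finally $\operatorname{gap}_w(x^*)>\varepsilon$ for some $w\in W^*$ and $x^*\in\Theta$. Consider a cell containing $v=w+a\mathbf 1$. It contains a cube of side $a\delta$ that includes $v$. By (3), this cube is always consistent, so the algorithm leaves the cell at Step 2.

In the last epoch of this cell, $v=u(\sigma^*)$ with $\|\sigma^*\|_\infty\le\frac12$. Put $z=(1-\varepsilon/16)x^*$. At all times,
$$\operatorname{gap}_v(z)\ge15\varepsilon/16-\gamma/4\ge\varepsilon/2+\gamma.$$
Consider the state $X^*[p]=p(\sigma^*)$, $Y^*[p]=p(\sigma^*)z$, which lies in $[-1,1]^D$. For $p\in\mathcal P_k$ we have $p(\sigma^*)\ge2^{-k}$, so this state satisfies (7) with margin $2^{-k}\varepsilon/16$. At this state, the left side of (8) is
$$p(\sigma^*)\Big(T_v(x,z)-\sum_iv_im_i\Big)\le-p(\sigma^*)\varepsilon/2 .$$
Thus (8) holds with margin $2^{-k}\varepsilon/4$.

The absolute coefficients of $p$ sum to at most $2^k$, and those of $u_1,\dots,u_n$ together sum to at most $3$. Hence (7) and (8), as linear forms in the state, have $\ell_1$-norms at most $2\cdot2^k$ and $13\cdot2^k$. Every state within sup-distance $\zeta$ of $(X^*,Y^*)$ therefore survives all cuts. This contradicts $\operatorname{vol}\mathcal K<(2\zeta)^D$. ∎

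## V. LOWER BOUNDS

### A. Planting a common optimum

We start from convex decoy tasks. We then lower all of them in one hidden region, while keeping a chosen mixture convex.

Let $R=L/200$, which is large for $\varepsilon\le\varepsilon_0$. Put $\bar x=\frac1n\sum_{i\le n}x_i$ and $\xi_i(x)=R(x_i-\bar x)$ for $i\le n$. Let $P$ be a convex $C^1$ function on $\Theta$ with
$$0\le P\le100R,\qquad\|\nabla P\|_1\le100R.\tag{11}$$
The decoys are $g_i=e^{\xi_i+P}$. Choose $x^*\in\Theta$ such that $P(x^*)=0$ and $c=\xi(x^*)$ satisfies $\|c\|_\infty\le R$. Define
$$S=P+\ln\Big(\frac1n\sum_ie^{\xi_i-c_i}\Big),\qquad V=\{x\in\Theta:S(x)\le4\}.$$
The function $S$ is convex and vanishes at $x^*$. Since $\sum_i(\xi_i-c_i)=0$, Jensen's inequality gives $S\ge P\ge0$. On $V$ it also gives $\exp(\frac1n\sum_i(\xi_i-c_i)_+)\le1+e^4<e^5$. Therefore
$$P\le4\quad\text{and}\quad\|\xi-c\|_1\le10n\qquad\text{on }V.\tag{12}$$

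Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,3]$ and $1$ on $[4,\infty)$. Define $\phi$ by $\phi''(s)=\chi(s+1)e^s$ and $\phi(s)=e^s$ for $s\ge3$. Then $\phi$ is convex, $\phi'(s)\ge e^s$, and $\phi(2)\le e^2$. As $\phi$ is affine on $[0,2]$, we get $\phi(0)\le-e^2$. The planted tasks are
$$f_i=\chi(S)g_i+e^{c_i}\big(\phi(S)-\chi(S)e^S\big).$$

**Lemma 3.** *After multiplication by $e^{-103R}$, both families satisfy Assumption 1. The global minimizers of every $f_i$ are the zeros of $S$, and the mixture with $w_i\propto e^{-c_i}$ is convex. The probability that an algorithm achieves (1) for this $w$ is at most the probability that, when run on the decoys, it evaluates or outputs a point of $V$.*

*Proof.* Before scaling, all gradients have $\ell_1$-norm at most $CRe^{102R}\le e^{103R}$. Where $S\ge3$ we have $f_i>0$, and where $S\le3$ we have $f_i=e^{c_i}\phi(S)$. This identifies the minimizers. Next,
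$$\frac1n\sum_ie^{-c_i}f_i=\phi(S),\tag{13}$$
which is convex. After scaling, $\min F_w\le-e^{-104R}<-\varepsilon$. Outside the closed set $V$, we have $f_i=g_i>0$. Thus success requires an output in $V$, and the runs on the two families coincide until they first reach $V$. ∎

### B. Dependence on the number of tasks

*Proof of Theorem 2(a).* Take $P=\bar x^2+\frac1d\sum_{l>n}x_l^2$. Draw $U$ uniformly from $[-R/2,R/2]^n$, and let $\bar U$ be the mean of its coordinates. Set $c=U-\bar U\mathbf 1$ and $x^*=(c/R,0)$. The decoys do not depend on $c$.

The map $(c_1,\dots,c_{n-1},\bar U)\mapsto U$ has Jacobian $n$. By (12) and the volume formula for an $\ell_1$-ball, a fixed point lies in $V$ with probability at most
$$\frac{nR}{R^n}\cdot\frac{(20n)^{n-1}}{(n-1)!}\le\Big(\frac{40e}R\Big)^{n-1}.$$
By Lemma 3, a successful algorithm with $N$ evaluations and $n$ outputs has $N+n\ge\frac23(R/(40e))^{n-1}$. For $R\ge240e$, this implies $N\ge(R/(120e))^{n-1}$. ∎

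*Proof of Corollary 1.* The tasks just constructed are $C^\infty$. The Hessian of the logarithmic term in $S$ has kernel $\{x_1=\dots=x_n\}$, on which $P$ is positive definite. Hence $S$ and $\phi(S)$ are strongly convex on $\Theta$, and $x^*$ is the only zero of $S$.

Multiply the scaled task $i$ by $e^{-c_i-R}\le1$. By (13), the plain average becomes $e^{-104R}\phi(S)$, so success still requires an output in $V$. No rank has changed, so the preceding bound applies. ∎

### C. The factor of the dimension

We now make each possible location of the optimum cost $\Omega(d)$ evaluations to inspect. Hiding a sign vector in a maximum of affine functions is a standard method for a single convex task [15], [19].

*Proof of Theorem 2(b).* *Centers.* Split the first $n$ coordinates into $r=\lfloor n/3\rfloor\ge n/5$ triples, setting any remaining coordinates to zero. In the zero-sum plane of each triple, place $q=\lfloor\sqrt{R/50}\rfloor$ equally spaced points on the circle of radius $R$ about the origin. They are at least $4R/q$ apart.

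A greedy choice gives $J\ge(q/4)^{r/2}$ words of length $r$ over $q$ symbols, with pairwise Hamming distance at least $r/2$. They define zero-sum vectors $c^1,\dots,c^J$ of equal Euclidean norm, with $\|c^j\|_\infty\le R$ and pairwise squared distance at least $80nR$. Put
$$D_j(\xi)=\frac{\langle c^j,c^j-\xi\rangle}{20nR}.$$
Then $D_j(c^j)=0$, and $D_j(c^{j'})\ge2$ for $j'\ne j$.

*The function $P$.* Let $d'=d-n$, $M=2Jd'$ and $\tau=1/(20M)$. Each pair $(j,l)$ with $j\le J$ and $l\le d'$ has $2M$ affine *candidates*
$$1-sx_{n+l}-D_j(\xi(x))-\frac{\omega}{10M},\qquad s\in\{\pm1\},\quad\omega\in\{1,\dots,M\}.$$
Independently for each pair, declare one uniformly chosen candidate *true*. Let $\mathbf a(x)$ be the vector of true candidates, and set
$$P(x)=40\max_{\lambda\ge0,\ \|\lambda\|_1\le1}\Big(\langle\lambda,\mathbf a(x)\rangle-\frac\tau2\|\lambda\|_2^2\Big).$$
This function is convex, and it is $C^1$ because the maximizer is unique. Each candidate is at most $2+R/10$ and has gradient of $\ell_1$-norm at most $1+R/20$, so (11) holds. The maximizer puts no mass on an entry more than $\tau$ below the largest, since moving mass to the largest entry would increase the objective. Thus $P(x)$ and $\nabla P(x)$ are determined by the true candidates within $\tau$ of the largest one.

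Let $s^j$ list the true signs for index $j$. All true candidates are nonpositive at $(c^j/R,s^j)$, so $P$ vanishes there. We may therefore plant the optimum at any of these $J$ points. Let $V_j$ be the corresponding regions. The decoys do not depend on which point is planted.

*Information per evaluation.* Run an algorithm with budget $N$ on the decoys, treating its outputs as $n$ further evaluations. To answer an evaluation, scan all candidates in decreasing order of value. Stop after all candidates within $\tau$ of the first true one have been scanned.

During a scan, *test* every previously untested candidate of an undisclosed pair, learning whether it is true. *Disclose* a pair, revealing its true candidate, as soon as it has a positive test or has undergone $M$ tests. Given the history, the true candidate of an undisclosed pair is uniform among its untested candidates. Each test is therefore positive with conditional probability between $1/(2M)$ and $1/M$.

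Candidates with the same $(j,l,s)$ are spaced $2\tau$ apart. Hence a scan continues through at most $2Jd'=M$ candidates after the first true one, and it produces at most two positive tests in expectation. The whole run has, in expectation, at most $2(N+n)$ positive tests, hence at most $4M(N+n)$ tests, and hence at most $6(N+n)$ disclosed pairs.

*Cost of a visit.* Suppose that $x\in V_j$ is evaluated. By (12), every true candidate is at most $0.1+\tau/2$, and $|D_j(\xi(x))|\le\frac12$. For each $l$, choose $s$ with $sx_{n+l}\le0$. The $M$ candidates of $(j,l)$ with this sign all have value at least $0.4$, so all are scanned. Thus all $d'$ pairs $(j,l)$ are disclosed by the end of this evaluation.

The expected number of regions visited is therefore at most $6(N+n)/d'$. Plant the optimum at an independent uniform index $j$. Lemma 3 gives
$$\frac23\le\frac{6(N+n)}{d'J},\qquad\text{so}\qquad N\ge\frac{dJ}{18}-n.$$
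For sufficiently small $\varepsilon_0$, we have $J\ge L^{n/21}$, and hence $N\ge dL^{n/22}$. ∎

## VI. CONCLUSIONS

Convexity of a mixture of tasks can be exploited without knowing its weights. For continuously differentiable Lipschitz tasks with $n\ge3$, $d\ge2n$ and small $\varepsilon$, the cost is $d(\ln\frac1\varepsilon)^{\Theta(n)}$ value-and-gradient evaluations. In this range and at fixed accuracy, the cost is polynomial in $d$ exactly when $n=O(\log d)$.

The bounds count evaluations only. Their constants are large, and no practical efficiency is claimed. The best constant in the exponent remains open when $n$ is small compared with $\ln(1/\varepsilon)$, as does a matching upper bound for rank-based algorithms.
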